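# A short proof that Bishop-Phelps cones given by an equation can have interior points after renorming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ha and Jahn showed that every infinite dimensional real Banach space has an equivalent norm for which some Bishop-Phelps cone given by an equation has interior points. We prove this in a few lines, by taking the maximum of the original norm and the modulus of a functional of norm greater than one. The proof works in every nonzero real normed space, and the new norm can be chosen arbitrarily close to the old one. A second explicit equivalent norm represents any nonzero closed convex cone with a bounded base as a Bishop-Phelps cone given by an equation. We also show that such cones have no interior points for the usual norms of $C_{[0,1]}$ and $L^\infty_{[0,1]}$.

## 1. Introduction

Bishop-Phelps cones (BP cones) go back to [1] and are widely used as ordering cones in vector optimization, see [4, 5]. Such a cone consists of the points at which a continuous linear functional is at least as large as the norm. If the functional has norm greater than one, the inequality is strict on a nonempty open set, so the cone has interior points. If the functional has norm one, the inequality can hold only as an equation, and the existence of interior points is less clear.

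Ha and Jahn [6] settled the question whether a cone of the second kind can have interior points in infinite dimensions. Their answer [6, Theorem 4.2] is that every infinite dimensional Banach space contains such a cone after an equivalent renorming. They start from a BP cone with a nonempty interior, take a bounded base $B$ of it, and use the Minkowski functional of $\operatorname{cl}\operatorname{conv}(-B\cup B)$. One then has to know that this functional is an equivalent norm and that the relevant face of the new unit ball is exactly $B$. These facts come from an earlier representation theorem, quoted as [6, Theorem 4.1], which is related to a result of Petschke [7].

**The purpose of this note is to give a direct proof, which needs no base, convex hull or representation theorem.** It rests on the equivalence
$$
\ell(x)\ge\|x\|\iff \ell(x)=\max\{\|x\|,|\ell(x)|\},
$$
in which the maximum is itself an equivalent norm.

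Geometrically, this norm intersects the unit ball with a slab. That is a standard device of renorming theory, and we claim no novelty for it; compare the renorming attached to a functional and its two cones in [8, Section 3]. It is also known that every real Banach space can be renormed so that its unit sphere contains a convex set with a nonempty interior relative to the sphere, see García-Pacheco [2, 3]. The existence statement of Ha and Jahn can be deduced from that result by a separation argument. Our point is that the displayed equivalence proves their theorem directly, and for the same cones that they use.

Section 2 contains the complete proof. The other two sections are complements, on which the proof does not depend. Section 3 treats arbitrary closed convex cones with a bounded base. Section 4 deals with two function spaces left undecided in [6].

## 2. BP cones given by an equation with a nonempty interior

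In this section, we fix the terminology and prove the theorem of Ha and Jahn.

Let $(X,\|\cdot\|)$ be a real normed space with $X\neq\{0\}$ and dual space $X^*$. If $\|\cdot\|'$ is an equivalent norm on $X$, the corresponding dual norm is also written $\|\cdot\|'$. We use the terminology of [6].

**Definition 2.1.** The *BP cone* of $\ell\in X^*$ is
$$
C(\ell):=\{x\in X:\ell(x)\ge\|x\|\}.
$$
It is *given by an equation* if $\|\ell\|=1$. In that case $\ell(x)\le\|x\|$ for all $x$, so that $C(\ell)=\{x\in X:\ell(x)=\|x\|\}$.

The symbol $C(\ell)$ will always refer to the original norm.

**Theorem 2.1.** *Every nonzero real normed space $X$ has an equivalent norm for which some BP cone given by an equation has a nonempty interior.*

*More precisely, for any $\ell\in X^*$ with $\|\ell\|>1$, the formula*
$$
\|x\|':=\max\{\|x\|,|\ell(x)|\} \tag{1}
$$
*defines an equivalent norm such that $\|\ell\|'=1$ and*
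$$
\{x\in X:\ell(x)=\|x\|'\}=C(\ell), \tag{2}
$$
*and this cone has a nonempty interior.*

**Proof.** The Hahn-Banach theorem provides a nonzero element of $X^*$, and a suitable multiple of it has norm greater than one. So it suffices to prove the second assertion.

As the maximum of a norm and a seminorm, $\|\cdot\|'$ is a norm. It is equivalent to the original one because
$$
\|x\|\le\|x\|'\le\|\ell\|\,\|x\|\quad\text{for all }x\in X. \tag{3}
$$
If $\ell(x)\ge\|x\|$, then the maximum in (1) equals $\ell(x)$. Conversely, $\ell(x)=\|x\|'$ implies $\ell(x)\ge\|x\|$. This proves (2).

The cone (2) contains the set $U:=\{x\in X:\ell(x)>\|x\|\}$. This set is open by continuity, and it is nonempty since $\|\ell\|>1$. Finally, $|\ell(x)|\le\|x\|'$ holds for all $x$, with equality at the points of $U$, which are nonzero. Hence $\|\ell\|'=1$. $\square$

**Remark 2.1.** (i) For infinite dimensional Banach spaces, the first assertion is exactly [6, Theorem 4.2].

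(ii) Given $\epsilon>0$, we may take $\|\ell\|=1+\epsilon$. Then (3) reads $\|x\|\le\|x\|'\le(1+\epsilon)\|x\|$, so an arbitrarily small change of the norm is enough.

**Example 2.1.** Let $X=l_p$ with $1\le p<\infty$, and let $\ell(x):=2^{1/p}x_1$. Then $\|\ell\|=2^{1/p}>1$. Taking $p$-th powers shows that $C(\ell)$ is the Lorentz cone
$$
\{x\in l_p:\|(x_2,x_3,\dots)\|_p\le x_1\}
$$
of [6, Section 4]. By Theorem 2.1, it has a nonempty interior and is a BP cone given by an equation for the norm $\max\{\|x\|_p,\,2^{1/p}|x_1|\}$.

## 3. Closed convex cones with a bounded base

The representation theorem used in [6] applies to cones which need not be BP cones for the original norm. In this section, we show that an explicit maximum handles these cones too, even when their interior is empty.

Let $K\ne\{0\}$ be a closed convex cone in $X$. We assume that $K$ has a bounded base, in the sense that some $\ell\in X^*$ is positive on $K\setminus\{0\}$ and the set $B:=\{k\in K:\ell(k)=1\}$ is bounded. By homogeneity, this amounts to the existence of $\alpha>0$ with
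$$
\ell(k)\ge\alpha\|k\|\quad\text{for all }k\in K. \tag{4}
$$
Write $d(x):=\inf_{k\in K}\|x-k\|$.

**Theorem 3.1.** *Let $K\neq\{0\}$ be a closed convex cone in a real normed space $X$, and let $\ell\in X^*$ and $\alpha>0$ satisfy (4). Then*
$$
\|x\|_K:=\max\{\ell(x)+\alpha d(x),\ -\ell(x)+\alpha d(-x)\}
$$
*defines an equivalent norm such that $\|\ell\|_K=1$ and $K=\{x\in X:\ell(x)=\|x\|_K\}$.*

**Proof.** Since $K$ is a convex cone, $d$ is sublinear and $0\le d(x)\le\|x\|$. Thus $p:=\ell+\alpha d$ is sublinear, and $\|x\|_K=\max\{p(x),p(-x)\}$ is a seminorm with
$$
|\ell(x)|\le\|x\|_K\le M\|x\|,\qquad\text{where } M:=\|\ell\|+\alpha. \tag{5}
$$
For $x\in X$ and $k\in K$, condition (4) gives
$$
\alpha\|x\|\le\ell(k)+\alpha\|x-k\|\le\ell(x)+M\|x-k\|.
$$
Suppose that $\ell(x)\ge0$. Taking the infimum over $k$ and using $M\ge\alpha$, we get
$$
\alpha\|x\|\le\ell(x)+Md(x)\le\frac M\alpha\,p(x)\le\frac M\alpha\,\|x\|_K.
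$$
The two outer terms do not change when $x$ is replaced by $-x$, so the inequality between them holds on all of $X$. Together with (5), this shows that $\|\cdot\|_K$ is an equivalent norm.

If $x\in K$, then $p(x)=\ell(x)\ge0$ and $p(-x)\le-\ell(x)+\alpha\|x\|\le0$. Hence $\|x\|_K=\ell(x)$. Since $K\ne\{0\}$, this and (5) yield $\|\ell\|_K=1$. Conversely, if $\ell(x)=\|x\|_K$, then $\ell(x)\ge\ell(x)+\alpha d(x)$. So $d(x)=0$, and $x\in K$ because $K$ is closed. $\square$

**Remark 3.1.** (i) The fact that such a cone is a BP cone for some equivalent norm is due to Petschke [7]. The representation by an equation is stated in [6, Theorem 4.1] under the additional assumption $\operatorname{int}K\neq\emptyset$, with $\operatorname{cl}\operatorname{conv}(-B\cup B)$ as the new unit ball. Without that assumption, this set need not be a neighborhood of zero, as a ray in $\mathbb R^2$ shows. The unit ball of $\|\cdot\|_K$ is in general a different set.

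(ii) Passing from a sublinear function $p$ to the seminorm $\max\{p(x),p(-x)\}$ is a familiar step, see for instance [4, Example 2(b)].

## 4. The usual norms of $C_{[0,1]}$ and $L^\infty_{[0,1]}$

In [6, Remark 5.6], it is left open whether these two spaces contain BP cones given by an equation with a nonempty interior. They do not, so the renorming in Theorem 2.1 cannot be avoided for them. The argument is the classical one showing that their norms are nowhere Fréchet differentiable.

**Proposition 4.1.** *Let $X$ be $C_{[0,1]}$ or $L^\infty_{[0,1]}$ with its usual norm. Then $\operatorname{int}C(\ell)=\emptyset$ for every $\ell\in X^*$ with $\|\ell\|=1$.*

**Proof.** Suppose that the interior is nonempty. After scaling, $C(\ell)$ contains a closed ball of radius $\rho>0$ whose center $x$ has norm one. Put
$$
A:=\{t\in[0,1]:(1+\rho)|x(t)|>1+\rho/2\}.
$$
This set is nonempty and relatively open if $X=C_{[0,1]}$, and it has positive measure if $X=L^\infty_{[0,1]}$. Choose $g\in X$ with $\|g\|=1$ which takes each of the values $1$ and $-1$ at a point of $A$ in the first case, and on a subset of $A$ of positive measure in the second.

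The product $h:=\rho gx$ satisfies $\|h\|\le\rho$, so $x\pm h\in C(\ell)$. By the choice of $g$, we also have $\|x\pm h\|\ge1+\rho/2$. Therefore
$$
2=2\ell(x)=\ell(x+h)+\ell(x-h)=\|x+h\|+\|x-h\|\ge2+\rho,
$$
which is impossible. $\square$

## Conclusion

Every BP cone $C(\ell)$ with $\|\ell\|>1$ is given by an equation for the equivalent norm $\max\{\|\cdot\|,|\ell(\cdot)|\}$. Since neither the cone nor the topology changes, the cone keeps its interior points, and the theorem of Ha and Jahn follows. For a general nonzero closed convex cone with a bounded base, the distance to the cone leads to a similar explicit norm.
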